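# Which Merits Allow Both Fairness and Reward in Online Restless Multi-armed Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit (RMAB), fairness of exposure asks that each arm be pulled in proportion to a merit computed from its unknown dynamics. This fixes how often an arm is pulled, but the reward also depends on when it is pulled. We determine which merits let a learner be fair while competing with the best fair policy.

With $N$ arms, a scarce budget of $K$ pulls per round, and a horizon $T$ up to exponential in $N$, every Lipschitz merit falls into one of two classes. If the merit uses the active dynamics only at the state with the largest Whittle index, a polynomial-time algorithm has fairness regret and reward regret $\tilde O(\sqrt{NKT})$. For every other merit, including the steady-state merit of Sood, Jain and Gujar, the optimal fairness regret at reward regret $R$ is $\tilde\Theta(KT\sqrt{N/R})$.

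For two-state arms the classification extends to all horizons: functions of the passive dynamics and the largest Whittle index allow the joint rate $\sqrt T$, and all other merits force $T^{2/3}$. Finally, every merit that favours responsive arms has minimax joint regret $\tilde\Theta(NT^{2/3})$ at some budget.

## 1 Introduction

Restless bandits model the allocation of a limited resource among individuals whose condition keeps changing. In public health, an arm is a patient, a pull is an intervention, and the reward counts the patients in a good state. A policy that only maximizes reward can neglect some patients permanently, which has motivated several notions of fairness.

Sood, Jain and Gujar [1] brought *fairness of exposure* [2] to online RMABs. They measure an arm's benefit $\mu$ as its steady-state reward when always pulled, minus that when never pulled. Their algorithm MF-RMAB pulls arms in proportion to an estimate of the merit $g(\mu)$, and they give an $O(\sqrt{T\ln T})$ bound on its fairness regret for one pull per round. They do not study reward regret, and they leave other definitions of merit to future work.

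These two issues are linked. MF-RMAB ignores the current states, so it can lose a constant fraction of the benefit available at the same exposures. In stochastic bandits, both regrets can be $\tilde O(\sqrt T)$ for every positive Lipschitz merit [2]. For restless arms, this depends on the merit.

Consider a patient who, left alone, recovers with probability $0.1$ and stays well with probability $0.8$. A pull raises the recovery probability to $0.4$. In version A of this patient, a pull in the good state does nothing. In version B, it raises $0.8$ to $0.9$. Then $\mu_A=1/3$ and $\mu_B=7/15$, so under the merit $e^{3\mu}$ used in [1], B is owed about 1.5 times as many pulls as A.

In both versions, however, a pull is worth one unit of reward in the bad state and at most $1/3$ in the good state. A planner who is short of pulls uses them in the bad state, where A and B are identical. Learning what the patient is owed requires wasted pulls.

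We identify exactly the merits that avoid this conflict and call them *index merits*. Our contributions are:

- **A classification under scarce budgets (Theorem 5.6).** Index merits allow $\tilde O(\sqrt{NKT})$ for both regrets. All other merits have the same trade-off curve, which we determine up to a logarithmic factor in $N$, $K$ and $T$. One polynomial-time algorithm attains both cases.
- **A classification for all horizons with two states (Corollary 5.11).** The joint rate is $\sqrt T$ if the merit is a function of the passive dynamics and the largest Whittle index, and $T^{2/3}$ otherwise.
- **An impossibility theorem (Theorems 5.8 and 5.9).** The merit of [1] forces the rate $T^{2/3}$ for every $K\le N/2$. Any merit that ranks some arm above all arms on which pulls have no effect forces it at some budget. This rate is always attainable.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 introduces index merits and the algorithm. Section 5 proves the results.

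## 2 Related Work

### 2.1 Restless Bandits

Whittle [3] introduced RMABs and their index. Wang et al. [4] learn the index policy with confidence bounds, and Zhang et al. [5] give asymptotically optimal planning for fully heterogeneous arms. In that literature the index is a tool for maximizing reward. Here it arises as the quantity on which a learnable fairness rule can be based. We do not assume indexability.

### 2.2 Fairness in MAB

Wang et al. [2] defined fairness regret and reward regret for merit-proportional exposure. Chen et al. [6] treat multiple pulls. Sharma et al. [7] prove a $T^{2/3}$ rate for fairness regret alone, caused by aggregate feedback. Our learner sees every state, and its difficulty comes from pursuing reward as well.

Trade-offs between regret and estimation error are known in experimental design for bandits [8, 9, 10]. The square-root shape of our curve has the same origin. What is new is the determination of which merits of a restless arm are subject to it, together with the matching algorithms.

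### 2.3 Fairness in RMAB

Herlihy et al. [11] optimize state-independent pull probabilities within given bounds. Wang, Xiong and Li [12] give $\tilde O(\sqrt T)$ bounds for given minimum activation rates, and Zamir and Hou [13] handle general given per-arm constraints. Killian et al. [14] plan for equitable outcomes across groups. In [11, 12, 13] the required exposures are inputs, so the conflict above does not arise. In [1] they must be learned, but reward is not controlled.

## 3 Preliminaries

Let $\mathcal S$ be a finite state space. Let $r:\mathcal S\to[0,1]$ be a known reward with minimum $0$ and maximum $1$. The model of [1] has $\mathcal S=\{0,1\}$ and $r(s)=s$.

An *arm* is a pair $P=(P_0,P_1)$ of stochastic matrices with positive entries, one passive and one active. We write $P_a(s)$ for a row. The norm of a row is its $\ell_1$ norm, and the norm of a matrix or an arm is the maximum over its rows. An arm is *inert* if $P_0=P_1$.

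Let $\mathcal P_\epsilon$ be the set of arms whose entries are all at least $\epsilon$. An instance consists of arms $P^1,\dots,P^N\in\mathcal P_\epsilon$. This is the non-degeneracy assumption of [1].

We count rounds and use no resets. At time $0$ the states are fixed and no arm is pulled. In round $t=1,\dots,T$, the arms move independently to states $s_i^t\sim P^i_{a_i^{t-1}}(s_i^{t-1})$. The learner sees these states, collects $\sum_i r(s_i^t)$, and chooses $a^t\in\{0,1\}^N$ with exactly $K$ ones. We call $(s_i^t,a_i^t)$ a *play* of arm $i$, and write $\mathcal F_t$ for the history through round $t$. Only the matrices are unknown.

Throughout, $1\le K<N$, $KT\ge N$ and $\ell=\ln(2NT)$.

### 3.1 Merit-based fairness and reward regret

A *merit* is any function $m$ of an arm that satisfies the following condition.

**Condition 3.1.** $m$ is positive, and it is Lipschitz on $\mathcal P_\epsilon$ for every $\epsilon>0$.

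Let $m_-$ and $m_+$ be its minimum and maximum on $\mathcal P_\epsilon$, and put $\Gamma=m_+/m_-$. The fair exposures are
$$p_i^*=\frac{K\,m(P^i)}{\sum_j m(P^j)}.$$
We consider only *admissible* instances, those with all $p_i^*\le1$.

Let $\pi_i^t=\Pr(a_i^t=1\mid\mathcal F_{t-1})$ and $n_i=\sum_t a_i^t$. The *fairness regret* and its *count* version are
$$FR=\mathbb E\sum_t\|\pi^t-p^*\|_1,\qquad CR=\mathbb E\sum_i|n_i-Tp_i^*|.$$
Thus $FR$ asks that each arm enter each round with its fair chance of a pull. For policies that ignore the current states, it is the regret of [1], counted per round. The count version only compares final totals. Since $n_i-\sum_t\pi_i^t$ is a martingale sum with variance at most $\mathbb E n_i$,
$$CR\le FR+\sqrt{NKT}.\tag{1}$$

Let $OPT$ be the best expected total reward of a policy that knows the instance, pulls $K$ arms per round, and has $\mathbb E n_i=Tp_i^*$ for all $i$. The *reward regret* is
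$$RR=OPT-\mathbb E\sum_{t,i}r(s_i^t).$$
The *joint regret* of a learner is the supremum of $\max(RR,CR)$ over admissible instances.

Sections 5.1 and 5.2 concern the following regime, in which every instance is admissible. Sections 5.3 and 5.4 do not assume it.

**Condition 3.2 (scarcity).** $K\le\epsilon N/(8\Gamma)$ and $T\le\exp(\epsilon N/(32\Gamma))$.

Positive constants $c,C$ may change from line to line. They depend on $\mathcal S,r,\epsilon,m$, but never on $N,K,T$. Constants $C_N$ may also depend on $N$.

We use systematic sampling [15]: if $x_i\in[0,1]$ and $\sum_i x_i\le k$ for an integer $k$, one can draw a set of at most $k$ indices with inclusion probabilities $x_i$. Its size is exactly $k$ when $\sum_i x_i=k$.

## 4 Methodology

### 4.1 Defining the value of a pull

For $b\in\{0,1\}$, let $\nu_b$ be the stationary distribution of $P_b$, and put $f_b=\nu_b\cdot r$. Let $h_b$ solve the Poisson equation $f_b+h_b=r+P_bh_b$.

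Write $\operatorname{sp}(v)=\max v-\min v$. For $P\in\mathcal P_\epsilon$, the matrix $P_b$ contracts spans by the factor $1-2\epsilon$. Since $\operatorname{sp}(r)=1$,
$$1/2\le\operatorname{sp}(h_b)\le1/(2\epsilon).\tag{2}$$

The value of deviating once from action $b$ in state $s$ is
$$W_P^b(s)=\big(P_{1-b}(s)-P_b(s)\big)\cdot h_b .$$
We abbreviate $W_P=W_P^0$ and put $w_P=\max_sW_P(s)$. By policy improvement, $w_P$ is the smallest charge per pull at which never pulling is optimal. For an indexable arm it is therefore the largest Whittle index. With two states,
$$w_P=\frac{\max_s\{P_1(s,1)-P_0(s,1)\}}{1-P_0(1,1)+P_0(0,1)} .$$

We need three standard facts. First, the Poisson equation gives
$$\mathbb E[h_b(s^{t+1})\mid\mathcal F_t]-h_b(s^t)=f_b-r(s^t)+\mathbf 1\{a^t\ne b\}W_P^b(s^t).$$
Summing over $t$ shows that, for each arm and under any policy,
$$\Big|\mathbb E\sum_t r(s^t)-Tf_b-\mathbb E\sum_t\mathbf 1\{a^t\neq b\}W_P^b(s^t)\Big|\le\frac1{2\epsilon}.\tag{3}$$

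Second, multiplying the Poisson equation by $\nu_{1-b}$ gives
$$f_1-f_0=\nu_1\cdot W_P^0=-\nu_0\cdot W_P^1.\tag{4}$$

Third, put $\beta=\epsilon^{-2}$. For $P,P'\in\mathcal P_\epsilon$,
$$|W_P(s)-W_{P'}(s)|\le\beta\big(\|P_0-P_0'\|+\|P_1(s)-P_1'(s)\|\big).\tag{5}$$
Indeed, $v=h_0-h_0'$ satisfies $v=P_0v+(P_0-P_0')h_0'+\text{constant}$. Hence $\operatorname{sp}(v)\le\|P_0-P_0'\|/(4\epsilon^2)$, and (5) follows from (2).

### 4.2 Index merits

**Definition 4.1.** Two arms are *$b$-twins at $\sigma$* if they have the same matrix $P_b$, the same row $P_{1-b}(\sigma)$, and $\sigma$ maximizes $W^b$ for both. They are *strict* twins if $\sigma$ is the unique maximizer for both. A merit is an *index merit* if it takes equal values on all pairs of $0$-twins.

To *tilt* the row $P_{1-b}(\sigma)$ by $\lambda$ is to move mass $\lambda$ from a minimizer of $h_b$ to a maximizer. By (2), this raises $W^b(\sigma)$ by at least $\lambda/2$. It leaves $W^b$ unchanged at other states. So an arbitrarily small common tilt makes twins strict.

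Also, $W^b$ is affine in $P_{1-b}$. Hence all arms on the segment between strict twins share $f_b$ and $W^b(\sigma)$, and there is a $\Delta>0$ with $W^b(s)\le W^b(\sigma)-\Delta$ for all of them and all $s\neq\sigma$.

**Proposition 4.2.** Every merit of the form $\phi(P_0,w_P)$ is an index merit. With two states, every index merit has this form. With more states, an index merit is constant on the arms with given $(P_0,w_P)$, unless only one state can attain the value $w_P$ under any choice of its active row.

*Proof.* Any two $0$-twins share $P_0$ and $w_P$, which proves the first claim.

Now fix an index merit and a pair $(P_0,w)$ realized by some arm. Call $(s,y)$ *matching* if $y$ is a positive row with $(y-P_0(s))\cdot h_0=w$. Every arm with these $(P_0,w)$ has a matching active row. Those that have the matching row $y$ at $s$ are twins, so they have a common merit $F(s,y)$.

Let $(s,y)$ and $(s',y')$ be matching, with $s\ne s'$. Inserting both rows into one such arm shows that $F(s,y)=F(s',y')$. So $F$ is constant whenever two different states have matching rows. If $|\mathcal S|=2$ and only one state does, its matching row is unique, because $h_0$ is not constant. ∎

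The merit $g(f_1-f_0)$ of [1] is not an index merit when $g$ is strictly increasing. Take an inert arm and change one active row so that $W<0$ at that state. The result is a $0$-twin of the inert arm, and it has $f_1<f_0$ by (4). The natural index merit to use in its place is $g(w_P)$.

### 4.3 Online RMAB

Let $N_i^t(s,a)$ count the plays of $(s,a)$ by arm $i$ at times up to $t-2$. Their outcomes belong to $\mathcal F_{t-1}$. Form the empirical rows, and replace each by a nearest row with entries at least $\epsilon$. Rows with no data are chosen arbitrarily. This gives $\hat P^{i,t}\in\mathcal P_\epsilon$ and at most doubles the errors. Define the radii
$$d_i^t(s,a)=C_0\sqrt{\ell/(1+N_i^t(s,a))}.$$

Let $\mathcal E$ be the event that every estimated row is within its radius in every round. For a large enough $C_0$, Hoeffding's inequality and a union bound over arms, entries and sample sizes give $\Pr(\mathcal E)\ge1-(NT)^{-2}$. The complement contributes negligibly to every bound below.

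At the $k$-th play of a pair by an arm, $1+N_i^t(s,a)\ge k/2$. By Cauchy–Schwarz, any collection of $n$ plays therefore satisfies
$$\sum d_i^t(s_i^t,a_i^t)\le C\sqrt{\ell Nn}.\tag{6}$$

### 4.4 TF-RMAB

The algorithm, Timed Fair RMAB, has a parameter $\xi\in[0,1/2]$. The value $\xi=0$ is used only for index merits. We omit the superscript $t$ and write $\hat W_i=W_{\hat P^i}$. The constant $C_1$ is fixed in the proof of Theorem 5.4.

> **Algorithm 1: TF-RMAB, round $t$**
>
> 1. For each arm, choose a *target state* $\sigma_i\in\arg\max_s\{\hat W_i(s)+\beta d_i(s,1)\}$. Put $e_i=d_i(\sigma_i,1)+\max_sd_i(s,0)$ and $U_i=\hat W_i(\sigma_i)+\beta e_i$.
> 2. Put $z_i=C_1e_i$ if $\xi=0$, and $z_i=C_1\max_{s,a}d_i(s,a)$ otherwise. Choose $\tilde m_i\in[m_-,m_+]$ with $|\tilde m_i-m(\hat P^i)|\le z_i$ to maximize $\sum_i\tilde m_iU_i/\sum_i\tilde m_i$. Put $p_i=K\tilde m_i/\sum_j\tilde m_j$.
> 3. With probability $\xi$, play a *blind round*: pull $K$ arms with inclusion probabilities $p_i$.
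> 4. Otherwise play a *timed round*:
>    - Draw a shortlist of $M=\lfloor N/\Gamma\rfloor$ arms with inclusion probabilities $Mp_i/K$, and shuffle it uniformly.
>    - Let $\hat q_i$ be the estimated probability of moving from $(s_i^{t-1},a_i^{t-1})$ to $\sigma_i$. Declare each shortlisted arm with $s_i^t=\sigma_i$ *ready*, independently with probability $\epsilon/(2\hat q_i)$.
>    - Move the ready arms to the front, preserving order, and pull the first $K$ arms.

We always have $K/(\Gamma N)\le p_i\le\Gamma K/N$, so the sampling is valid under Condition 3.2. Step 2 is a linear-fractional program. Each round therefore takes polynomial time, given evaluations of $m$.

The optimism in step 2 follows FairX-UCB [2]. The thinning in step 4 is in the spirit of contention resolution [16]. It makes the shortlisted arms nearly exchangeable, so that waiting for target states barely distorts exposure.

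## 5 Theoretical Results

### 5.1 Regret of TF-RMAB

The first lemma shows that an index merit can be estimated from pulls in any nearly best state. The learner need not identify the best state.

**Lemma 5.1.** Let $m$ be an index merit, let $P,P'\in\mathcal P_\epsilon$, and let $\sigma\in\mathcal S$. Then $|m(P)-m(P')|\le C\delta$, where
$$\delta=\|P_0-P_0'\|+\|P_1(\sigma)-P_1'(\sigma)\|+\big(w_P-W_P(\sigma)\big)+\big(w_{P'}-W_{P'}(\sigma)\big).$$

*Proof.* Obtain $P''$ from $P'$ by replacing its passive matrix and its active row at $\sigma$ with those of $P$. Then $\|P''-P'\|\le\delta$, and (5) gives $w_{P''}-W_{P''}(\sigma)\le3\beta\delta$.

Put $\lambda=6\beta\delta$. If $\lambda>\epsilon/2$, the claim follows because $m$ is bounded on $\mathcal P_\epsilon$. Otherwise, tilt the common active row of $P$ and $P''$ at $\sigma$ by $\lambda$. The resulting arms lie in $\mathcal P_{\epsilon/2}$ and are $0$-twins, so their merits agree. They are within $2\lambda$ of $P$ and $2\lambda+\delta$ of $P'$ respectively. Condition 3.1 finishes the proof. ∎

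**Lemma 5.2.** Assume Condition 3.2. Condition on $\mathcal F_{t-1}$, and run step 4 with any targets, any $\hat q_i\in[\epsilon,1]$, and any $p_i\in[0,\Gamma K/N]$ summing to $K$. Let $q_i=\Pr(s_i^t=\sigma_i\mid\mathcal F_{t-1})$ and $\eta=\sum_ip_i|q_i-\hat q_i|$. Then:

(a) The vector of pull probabilities is within $4\beta\eta$ of $p$ in $\ell_1$.

(b) The expected number of pulls outside target states is at most $K/T+2\beta\eta$.

(c) Arm $i$ plays $(\sigma_i,1)$ with probability at least $\epsilon^2p_i/2$. It plays each $(s,0)$ with probability at least $\epsilon/4$.

*Proof.* Fix the shortlist. Its arms are ready independently of one another and of the shuffle, with probabilities $\rho_i=\epsilon q_i/(2\hat q_i)$. We have $\rho_i\ge\epsilon^2/2$ and $|\rho_i-\epsilon/2|\le|q_i-\hat q_i|$.

Suppose first that every $\rho_i$ equals $\epsilon/2$. By symmetry, each shortlisted arm is pulled with probability $K/M$. Condition 3.2 gives $M\ge N/(2\Gamma)$ and $K\le\epsilon M/4$. By the Chernoff bound, fewer than $K$ arms are ready with probability at most $e^{-\epsilon M/16}\le1/T$. So the expected number of unready arms pulled is at most $K/T$.

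Now change the readiness probabilities to their true values, one arm at a time. Making arm $j$ ready affects the pulled set, or the number of unready arms pulled, only if $j$ is then pulled. In that case it causes at most one exchange and changes that number by at most one.

The probability that a ready $j$ is pulled only increases if all other readiness probabilities are lowered to $\epsilon^2/2$. By symmetry it is then at most $(K/M)/(\epsilon^2/2)=2\beta K/M$.

Thus changing $\rho_j$ moves the pull probabilities by at most $4\beta(K/M)|q_j-\hat q_j|$ in $\ell_1$. It moves the expected number of unready pulls by at most half that amount. Summing over $j$ and averaging over the shortlist proves (a) and (b).

For (c), arm $i$ occupies one of the first $K$ positions of the shuffle with probability $p_i\le1/2$. If it does and is ready, it is pulled. If it does not and is unready, it rests. Each state has probability at least $\epsilon$, and in each state the arm is unready with probability at least $1/2$. ∎

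**Lemma 5.3.** Under Condition 3.2, TF-RMAB satisfies
$$\mathbb E\sum_t\Big(\eta^t+\frac KN\sum_ie_i^t\Big)\le C\sqrt{\ell NKT}.$$
If $\xi>0$, it also satisfies
$$\frac KN\,\mathbb E\sum_{t,i}\max_{s,a}d_i^t(s,a)\le C\sqrt{\ell NKT/\xi}.$$

*Proof.* Targets and radii are $\mathcal F_{t-1}$-measurable. We apply (6) to three collections of plays.

The radii of all $KT$ pulls sum to at most $C\sqrt{\ell NKT}$. By Lemma 5.2(c), the pair $(\sigma_i,1)$ is played with conditional probability at least $cK/N$. This bounds the terms $d_i^t(\sigma_i,1)$.

The radii of all plays sum to at most $CN\sqrt{\ell T}$. Each $(s,0)$ is played with conditional probability at least $c$, so the passive radii contribute at most $CK\sqrt{\ell T}$. The same bound holds for $\sum_t\eta^t$, because on $\mathcal E$ the error $|q_i-\hat q_i|$ is at most the radius of the previous play. Finally, $K\sqrt T\le\sqrt{NKT}$.

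The expected number of blind pulls is $\xi KT$, so their radii have expected sum at most $C\sqrt{\ell N\xi KT}$. Each $(s,1)$ is played as a blind pull with conditional probability at least $c\xi K/N$. Dividing by $\xi$ gives the second claim. ∎

**Theorem 5.4.** Assume Condition 3.2. For any merit and $\xi\in(0,1/2]$, TF-RMAB has
$$RR\le C\big(\sqrt{\ell NKT}+\xi KT\big),\qquad FR,\,CR\le C\sqrt{\ell NKT/\xi}.$$
For an index merit and $\xi=0$, all three regrets are at most $C\sqrt{\ell NKT}$.

*Proof.* Write $W_i$ and $w_i$ for the true values of arm $i$. On $\mathcal E$, inequality (5) and the choice of $\sigma_i$ give
$$w_i\le U_i\le W_i(\sigma_i)+2\beta e_i,\qquad \max_s\hat W_i(s)-\hat W_i(\sigma_i)\le\beta e_i.\tag{7}$$
Hence $|m(P^i)-m(\hat P^i)|\le z_i$ for a large enough $C_1$. For $\xi=0$ this is Lemma 5.1, and for $\xi>0$ it is Condition 3.1. So the true merits are feasible in step 2, and
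$$\|p-p^*\|_1\le\frac{2K}{Nm_-}\sum_i|\tilde m_i-m(P^i)|\le C\frac KN\sum_iz_i.$$
Lemma 5.2(a) gives $\|\pi^t-p\|_1\le4\beta\eta^t$. Lemma 5.3 now bounds $FR$, and (1) bounds $CR$.

For the reward, apply (3) with $b=0$ to both the benchmark and the learner:
$$RR\le CN+\mathbb E\sum_t\sum_i\big(p_i^*w_i-a_i^tW_i(s_i^t)\big).$$
On $\mathcal E$, step 2 and (7) give
$$\sum_ip_i^*w_i\le\sum_ip_i^*U_i\le\sum_ip_iU_i\le\sum_ip_iW_i(\sigma_i)+C\frac KN\sum_ie_i.$$
Since $|W_i|\le C$, Lemma 5.2(a) and (b) give
$$\mathbb E\Big[\sum_ia_i^tW_i(s_i^t)\,\Big|\,\mathcal F_{t-1}\Big]\ge\sum_ip_iW_i(\sigma_i)-C\big(\eta^t+K/T+\xi K\big).$$
Sum over $t$, and use Lemma 5.3 and $N\le\sqrt{NKT}$. ∎

### 5.2 The classification

All our lower bounds use the following family. Fix arms $A,B\in\mathcal P_\epsilon$ with $m(A)\ne m(B)$, a set $I$ of at least $\theta N$ indices, and the arms outside $I$. Let $\mathcal H$ consist of the instances in which every arm in $I$ lies on the segment $[A,B]$. A play $(s,a)$ by an arm in $I$ is *informative* if $A_a(s)\ne B_a(s)$. Constants may now also depend on $A$, $B$ and $\theta>0$.

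**Lemma 5.5.** Suppose that on every instance of $\mathcal H$, a learner makes at most $X$ informative plays in expectation in rounds $1,\dots,T$. Then on some instance of $\mathcal H$,
$$CR\ge cKT\sqrt{N/(X+N)}.$$

*Proof.* We use Assouad's method [17]. Put $k=\lceil2\sqrt{(X+N)/(\epsilon|I|)}\rceil$, and cut $[A,B]$ into $k$ equal pieces. The endpoints of some piece have merits differing by at least $|m(A)-m(B)|/k$.

For $u\in\{0,1\}^I$, give arm $i\in I$ the endpoint indexed by $u_i$. Let $u^i$ be $u$ with coordinate $i$ flipped. The other arms have total merit at least $(N-1)m_-$, so
$$|p_i^*(u)-p_i^*(u^i)|\ge cK/(Nk).$$

Corresponding rows of the two endpoints have KL divergence at most their $\chi^2$ divergence, which is at most $2/(\epsilon k^2)$. Let $\mathbb P_u$ be the law of the history. The chain rule, including the plays at time $0$, gives
$$\sum_{i\in I}\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^i})\le\frac{2(X+N)}{\epsilon k^2}\le\frac{|I|}2.$$
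By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_u,\mathbb P_{u^i})$ over $i$ is at most $1/2$. Moreover,
$$\mathbb E_u|n_i-Tp_i^*(u)|+\mathbb E_{u^i}|n_i-Tp_i^*(u^i)|\ge\frac{cKT}{Nk}\big(1-\mathrm{TV}(\mathbb P_u,\mathbb P_{u^i})\big).$$
Summing over $i$ and averaging over $u$ gives $CR\ge cKT/k$ for some $u$. ∎

**Theorem 5.6 (classification).** Let $m$ be any merit.

(a) Suppose $m$ is an index merit. For every $\epsilon$, under Condition 3.2, a polynomial-time learner has
$$RR,\ FR,\ CR\le C\sqrt{\ell NKT}.$$
If $m$ depends on $P_1$ at all on $\mathcal P_\epsilon$, then every learner has worst-case $CR\ge c\sqrt{NKT}$.

(b) Suppose $m$ is not an index merit. Let $\epsilon$ be sufficiently small, assume Condition 3.2, and let $C\sqrt{\ell NKT}\le R\le KT$. Let $F^*(R)$ be the least worst-case $CR$ among learners with worst-case $RR\le R$. Then
$$cKT\sqrt{N/R}\;\le\;F^*(R)\;\le\;CKT\sqrt{\ell N/R}.$$
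The same bounds hold for $FR$ when $R\le cKT$.

*Proof.* The upper bounds are Theorem 5.4, with $\xi=cR/(KT)$ in part (b).

For the lower bound in (a), take $I=[N]$ and arms $A,B$ with the same passive matrix and different merits. Only pulls are informative, so Lemma 5.5 applies with $X=KT$.

In (b) there are $0$-twins with different merits. By continuity, a small tilt gives strict $0$-twins $A,B$ at some $\sigma$ with $m(A)\ne m(B)$. Let $\epsilon$ be at most their smallest entry, and take $I=[N]$. All arms in $\mathcal H$ share $f_0$ and $w$.

Consider the policy that always plays step 4 with $p=p^*$, targets $\sigma$ and $\hat q=q$. By Lemma 5.2, it is exactly fair and makes at most $K$ pulls outside $\sigma$ in expectation. So (3) gives
$$OPT\ge NTf_0+KTw-CN.$$

Every informative play is a pull outside $\sigma$. If the learner makes $X$ of them in expectation, (3) bounds its reward by $NTf_0+KTw-\Delta X+CN$. Thus $X\le C(R+N)\le CR'$ with $R'=2R$, since $R\ge N$. Lemma 5.5 gives the lower bound on $F^*(R)$, and (1) transfers it to $FR$ when $R\le cKT$. ∎

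In particular, for a merit that is not an index merit, reward regret of order $\sqrt T$ forces fairness regret of order $T^{3/4}$ in this regime, up to logarithms.

### 5.3 Lower bounds for all horizons and larger budgets

To remove the restriction on $T$, we add inert arms. They absorb the fluctuations in the budget, so that the benchmark can time every other arm perfectly.

**Lemma 5.7.** In the family $\mathcal H$, let $A,B$ be strict $b$-twins at $\sigma$, and let the arms outside $I$ be copies of one inert arm. Let $q>0$ be a lower bound on all transition probabilities into $\sigma$ in $A$ and $B$. Put $(k,x_i)=(K,p_i^*)$ if $b=0$, and $(k,x_i)=(N-K,1-p_i^*)$ if $b=1$. Suppose that throughout $\mathcal H$,
$$N-|I|\ge k,\qquad 0\le x_i\le q\ \ (i\in I),\qquad\sum_{i\in I}x_i\le qk.$$
Then all instances of $\mathcal H$ are admissible. If a learner has $RR\le R$ and $CR\le F$ on all of them, where $R\ge0$, then
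$$F^2(R+F+N)\ge cN(KT)^2.\tag{8}$$
In particular, every learner has joint regret at least $cN^{1/3}(KT)^{2/3}$.

*Proof.* Consider the following policy. In each round, draw at most $k$ arms of $I$ with inclusion probabilities $x_i/q$. If a drawn arm lands in $\sigma$, give it action $1-b$ with probability $q/q_i$, where $q_i=\Pr(s_i^t=\sigma\mid\mathcal F_{t-1})$. Bring the number of arms with action $1-b$ up to $k$ using uniformly chosen inert arms. All other arms take action $b$.

Each arm in $I$ takes action $1-b$ with probability $x_i$. By symmetry and the budget, the inert arms also receive their fair exposures. So the instance is admissible and the policy is fair.

Let $w$ be the common value of $W^b(\sigma)$ on $[A,B]$, and put $V=T\sum_if_b(P^i)+Tw\sum_{i\in I}x_i$. Inert arms have $W^b=0$, so (3) gives $OPT\ge V-CN$.

Suppose the learner makes $X$ informative plays in expectation. Each takes action $1-b$ outside $\sigma$. Also, the learner's expected number of actions $1-b$ in $I$ is within $F$ of $T\sum_{i\in I}x_i$. By (3), its reward is at most $V+|w|F-\Delta X+CN$. Hence $X\le C(R+F+N)$, and Lemma 5.5 gives (8). The last claim follows by taking $R=F$ and using $KT\ge N$. ∎

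**Theorem 5.8 (impossibility).** In each of the following cases, for all $T\ge N/K$, worst-case bounds $RR\le R$ and $CR\le F$ with $R\ge0$ must satisfy (8). Hence the joint regret is at least $cN^{1/3}(KT)^{2/3}$.

(i) $m$ is not an index merit, $\epsilon$ is sufficiently small, and $K\le\epsilon N/\Gamma$.

(ii) There are two states, $m=g(f_1-f_0)$ with $g$ strictly increasing, $\epsilon\le0.1$, and $K\le N/2$.

(iii) Some arm has larger merit than each inert arm, $N$ is sufficiently large, and $K=\lfloor\kappa N\rfloor$. Here $\epsilon>0$ and $\kappa\in(0,1)$ are suitable constants depending on $m$.

*Proof.* We verify the hypotheses of Lemma 5.7.

(i) Use the strict $0$-twins from Theorem 5.6(b), any inert arm in $\mathcal P_\epsilon$, $q=\epsilon$ and $|I|=\lfloor\epsilon N/\Gamma\rfloor$. The hypotheses follow from $p_i^*\le\Gamma K/N$ and $\epsilon\le1/2$.

(ii) Let $Q$ be the inert arm that moves to state $1$ with probability $0.1$ from state $0$, and $0.2$ from state $1$. Obtain $A$ by raising the active entry $(0,1)$ by $2\tau$. Obtain $B$ from $A$ by raising the active entry $(1,1)$ by $\tau$.

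These are strict $0$-twins at state $0$, and $m(B)>m(A)$. For small $\tau>0$ we may take $q=3/4$, and all merits involved are within a factor $3/2$ of one another. Thus $p_i^*\le3K/(2N)$, and the hypotheses hold with $|I|=\lfloor N/2\rfloor$.

(iii) By (i), we may assume that $m$ is an index merit. Let $P$ have larger merit than each inert arm. We construct $1$-twins $A,B$ and an inert arm $Q$ with
$$m(A)>m(B)=m(Q).$$

*Case $w_P\ge0$.* Let $s$ maximize $W_P^0$. Obtain $A$ from $P$ by replacing every active row other than row $s$ with the passive row. Then $A$ is a $0$-twin of $P$, so $m(A)=m(P)$.

Both $W_A^0$ and $W_A^1$ vanish outside $s$, so (4) gives $W_A^1(s)\le0$. Therefore $A$ and $B=Q=(A_1,A_1)$ are $1$-twins at any $\sigma\ne s$.

*Case $w_P<0$.* By (4), a maximizer $\sigma$ of $W_P^1$ has $W_P^1(\sigma)>0$. Put $A=P$. Obtain $B$ from $P$ by replacing every passive row other than row $\sigma$ with the active row. Then $A$ and $B$ are $1$-twins at $\sigma$.

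Now $W_B^0$ vanishes outside $\sigma$, and (4) gives $W_B^0(\sigma)<0$. So $B$ is a $0$-twin of $Q=(B_0,B_0)$, and $m(B)=m(Q)$.

In either case, tilt $A$ and $B$ slightly so that they are strict twins and still satisfy $m(A)>\max(m(B),m(Q))$. Let $\epsilon$ be the smallest entry of $A$, $B$ and $Q$. Rescale $m$ so that $m(A)=1$, and put $\gamma=m(Q)<1$.

Choose $\delta\in(0,\epsilon/4]$ with $1-\delta>\max(m(B),\gamma)$. By continuity, $[A,B]$ has a subsegment on which $m$ runs from $1$ to $1-\delta$ and stays between these values. Replace $[A,B]$ by this subsegment.

Take $\kappa=(1-\epsilon/4)\gamma$ and $|I|=\lceil\theta N\rceil$, and let the other arms be copies of $Q$. For $i\in I$,
$$\frac{(\kappa-1/N)(1-\epsilon/4)}{\gamma+|I|/N}\le p_i^*\le1-\frac\epsilon4.$$
For small $\theta$ and large $N$, the left side is at least $1-\epsilon$, and $|I|\le\min(K,N-K)$. Lemma 5.7 applies with $b=1$ and $q=\epsilon$. ∎

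Part (ii) applies to the merit of [1], even with two arms and one pull. For fixed $N$ and $K$, (1) and (8) show that every learner with worst-case fairness regret $O(\sqrt{T\ln T})$ has worst-case reward regret $\Omega(T/\ln T)$.

### 5.4 Upper bounds for all horizons

The next two learners plan on the joint state space. They show that the rates are attainable, but they do not run in polynomial time. The first combines uniform exploration with the standard primal–dual method.

**Theorem 5.9.** For every merit and all $\epsilon,N,K,T$, some learner has joint regret at most
$$CNT^{2/3}\sqrt{\ell N/\min(K,N-K)}.$$
Hence the minimax joint regret in Theorem 5.8(iii) is $\tilde\Theta(NT^{2/3})$.

*Proof.* **Exploration.** Pull uniformly random $K$-sets for $T_0=\lceil T^{2/3}\rceil$ rounds, and then freeze the estimates. Each pair is played with conditional probability at least $\epsilon K/N$ if it is active, and $\epsilon(N-K)/N$ if it is passive. Apply (6) to the plays of each action, as in Lemma 5.3. Since the radii decrease over time, $Z=\sum_i\|\hat P^i-P^i\|$ satisfies
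$$\mathbb EZ\le CN\sqrt{\frac{\ell N}{T_0\min(K,N-K)}}.$$

Let $\hat p$ be an $\ell_1$-nearest point of $\{p\in[0,1]^N:\sum_i p_i=K\}$ to the estimated exposures. Then $\|\hat p-p^*\|_1\le CZ$. From now on we condition on the exploration phase.

**Prices.** For $\lambda\in\mathbb R^N$, consider the optimality equation of the estimated joint system,
$$D(\lambda)+H_\lambda(s)=\sum_ir(s_i)+\max_a\big\{\lambda\cdot(a-\hat p)+\hat{\mathbb E}[H_\lambda(s')\mid s,a]\big\},$$
where $a$ ranges over actions with $K$ pulls.

Put $\Lambda=1/\epsilon$. Any two rows of an arm are within total variation $1-\epsilon$, and $1+(1-\epsilon)\Lambda=\Lambda$. So the right side preserves the class of functions that are $\Lambda$-Lipschitz in Hamming distance. Brouwer's theorem, applied modulo constants, gives a solution $H_\lambda$ in this class. The number $D(\lambda)$ is the optimal average priced reward, so it is unique and continuous in $\lambda$.

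We claim that $D$ has a minimizer $\lambda^*\in[-3\Lambda,3\Lambda]^N$. Adding a constant to all prices changes nothing, so suppose the $K$-th largest price is $0$. Exchanging a pulled arm with an unpulled arm changes $\hat{\mathbb E}H_\lambda$ by at most $2\Lambda$. Hence every maximizing action pulls all arms with $\lambda_i\ge3\Lambda$ and none with $\lambda_i\le-3\Lambda$. Clipping these prices keeps $H_\lambda$ a solution. It does not increase $D$, because $0\le\hat p_i\le1$. This proves the claim. Put $D^*=D(\lambda^*)\le D(0)\le N$.

Replacing the estimated dynamics by the true ones changes the conditional expectation of $H_\lambda$ by at most $\Lambda Z$. Telescoping over any $n$ consecutive rounds shows that every policy satisfies
$$\mathbb E\sum_t\Big(\sum_ir(s_i^t)+\lambda\cdot(a^t-\hat p)\Big)\le nD(\lambda)+\Lambda(nZ+N).\tag{9}$$
The policy that takes maximizing actions obtains at least $nD(\lambda)-\Lambda(nZ+N)$.

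**Execution.** Divide the remaining $T'=T-T_0$ rounds into blocks of length $\lceil T^{1/3}\rceil$, the last possibly shorter. In block $j$, take maximizing actions for prices $\lambda_j$, and let $v_j$ be the sum of $a^t-\hat p$ over the block.

Choose each coordinate of $\lambda_j$ by online gradient descent on $[-3\Lambda-1,3\Lambda+1]$, with losses $\lambda\cdot v_j$. On an interval of length $d$, with $J$ linear losses of slope at most $G$ in absolute value, this method has regret $O(dG\sqrt J)$ [18]. The total here is at most $CNT^{2/3}$.

Let $Y$ be the reward in these rounds, $v=\sum_jv_j$, and $E=C(NT^{2/3}+TZ)$. Summing over blocks gives
$$\mathbb E\big[Y+\min_\lambda\lambda\cdot v\big]\ge T'D^*-E,$$
where the minimum is over the box.

Taking $\lambda=0$ gives $\mathbb EY\ge T'D^*-E$. Taking $\lambda=\lambda^*-\operatorname{sign}(v)$ and comparing with (9) at $\lambda^*$ gives $\mathbb E\|v\|_1\le2E$. Finally, (9) applied to any fair policy gives $OPT\le TD^*+E$. Exploration costs at most $NT_0$ in each regret, and replacing $\hat p$ by $p^*$ costs at most $CTZ$. Averaging over the exploration phase completes the proof. ∎

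**Theorem 5.10.** Let $|\mathcal S|=2$, let $m$ be an index merit, and let $K\le\epsilon N/(2\Gamma)$. For every $T$, some learner has joint regret at most $C_N\sqrt{\ell T}$.

*Proof.* We use a standard fact about finite MDPs with positive transition probabilities [19]. The stationary state–action frequencies of stationary randomized policies form a polytope, which contains every limit point of the expected average frequencies of any policy.

**The learner.** As in UCRL2 [20], start a new epoch whenever some $1+N_i^t(s,a)$ has doubled. There are at most $C_N\ell$ epochs. Freeze the estimates, radii and targets during each epoch. The frozen radii are within a factor $\sqrt2$ of the current ones.

Put $U_i(s)=\hat W_i(s)+\beta\big(d_i(s,1)+\max_{s'}d_i(s',0)\big)$, so that $\sigma_i$ maximizes $U_i(\cdot)$. At the start of an epoch, choose:

- arms $\tilde P^i\in\mathcal P_\epsilon$ within the radii of the estimates;
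- merits $\tilde m_i$ in the intervals of step 2 for $\xi=0$, with their exposures $p$;
- a stationary policy whose frequencies $x_i(s,a)$ under $\tilde P$ satisfy $\sum_sx_i(s,1)=p_i$ and $x_i(\sigma_i,1)\ge\epsilon p_i$.

Maximize $\sum_{i,s}x_i(s,1)U_i(s)$ over these choices, and run the resulting policy. The feasible set is compact, and it contains the policies that ignore the states.

**Optimism.** Let $G^*$ be the maximum of $\sum_{i,s}x_i(s,1)W_i(s)$ over stationary policies with exposures $p^*$ in the true system. Apply (9) with the true arms and $\hat p=p^*$. By linear programming duality and (3), $D^*=\sum_if_0(P^i)+G^*$. Thus
$$OPT\le T\sum_if_0(P^i)+TG^*+CN.$$

We claim that on $\mathcal E$ the learner's maximum is at least $G^*$. Take a policy attaining $G^*$. For each arm with $x_i(\sigma_i,1)<\epsilon p_i^*$, show the policy an independently simulated copy of that arm, driven by the same actions. (Simulated arms are used for a different purpose in [21].)

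This preserves the joint law of the actions and of all unreplaced arms. A replaced arm is now in $\sigma_i$ with probability at least $\epsilon$ whenever it is pulled. There are only two states, so the change moves pulls to $\sigma_i$ and cannot decrease $\sum_{i,s}x_i(s,1)U_i(s)$. On $\mathcal E$, the true arms and merits are feasible, as in Theorem 5.4, and $U_i\ge W_i$. The claim follows.

**Tracking.** Let $y^t$ be the joint state and action. Let $\varphi^t$ be a function of $y$, bounded by $1$ in absolute value and fixed at the start of each epoch. Write $x^t(\varphi^t)$ for its stationary mean under the chosen model and policy. Then
$$\mathbb E\Big|\sum_t\big(\varphi^t(y^t)-x^t(\varphi^t)\big)\Big|\le C_N\sqrt{\ell T}.\tag{10}$$

To see this, let $\tilde L$ be the transition operator of $y$ under the chosen model and policy. It contracts spans by $1-\epsilon^N$, so $\varphi-x(\varphi)=u-\tilde Lu$ for some $|u|\le C_N$. Up to $C_N$ per epoch, the sum in (10) equals $\sum_t\big(u(y^t)-\tilde Lu(y^{t-1})\big)$.

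With the true operator in place of $\tilde L$, this is a martingale sum with increments at most $C_N$. On $\mathcal E$, the replacement costs at most $C_N$ times the sum of the radii of all plays, which is bounded by (6). This proves (10).

**Regret.** Apply (10) to $\varphi=\min\{1,d_i(s_i,a_i)\}$, and use (6):
$$\mathbb E\sum_t\sum_{s,a}x_i^t(s,a)\min\{1,d_i(s,a)\}\le C_N\sqrt{\ell T}.\tag{11}$$
We have $x_i(\sigma_i,1)\ge\epsilon/(\Gamma N)$ and $x_i(s,0)\ge\epsilon-p_i\ge\epsilon/2$. So (11) also bounds $\mathbb E\sum_t\min\{1,e_i\}$ by $C_N\sqrt{\ell T}$.

On $\mathcal E$, $\|p-p^*\|_1\le C_N\sum_i\min\{1,e_i\}$. Together with (10) for $\varphi=a_i$, this bounds $CR$.

Also on $\mathcal E$, optimism, (5) and the boundedness of $W_i$ give
$$G^*-\sum_{i,s}x_i(s,1)W_i(s)\le C_N\sum_i\Big(\min\{1,e_i\}+\sum_sx_i(s,1)\min\{1,d_i(s,1)\}\Big).$$
Sum this over $t$ using (11). Then (10) for $\varphi=\epsilon a_iW_i(s_i)$, together with (3), bounds $RR$. ∎

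Combining Proposition 4.2 with Theorems 5.8(i), 5.9 and 5.10 classifies the merits for the arms studied in [1].

**Corollary 5.11.** Let $m$ be any merit on two-state arms, and let $\epsilon$ be sufficiently small. Fix $N$ and $K\le\epsilon N/(2\Gamma)$. As $T\to\infty$, the minimax joint regret is $\tilde O(\sqrt T)$ if $m$ is a function of $(P_0,w_P)$, and $\tilde\Theta(T^{2/3})$ otherwise.

## 6 Conclusion/Future Work

In restless bandits, the definition of merit decides whether fairness and reward can both be learned at the rate $\sqrt T$. When pulls are scarce, exactly the index merits allow it, and replacing $g(f_1-f_0)$ by $g(w_P)$ is enough. No merit that favours responsive arms allows it at every budget.

Several questions remain. We have not optimized the dependence on $\epsilon$, $\Gamma$ or $|\mathcal S|$. The learners of Section 5.4 are inefficient and control only the count version of fairness regret. We do not know whether Theorem 5.10 extends to three or more states. Finally, Theorem 5.8(iii) concerns merits that depend on the arm alone. Rules based on the outcomes that arms actually receive, such as those of [14], may escape it.
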